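# When Computationally Bounded Belief State Transformers Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward encoding of an ideal Belief State Transformer (BST) is a belief state. We show that "ideal" cannot be relaxed to "best of its size", where size counts Boolean gates and the forward encoding has a fixed number of bits.

Assuming one-way functions, we construct a source that is easy to predict from left to right and has a simple approximate belief state that fits in the encoding. Without a size limit, every minimizer of the BST loss is an approximate belief state. At polynomial size, outside a fixed polynomial number of exceptional budgets, **every** minimizer forgets almost all of an $n$-bit message that the future repeats verbatim. The assumption is necessary for such a failure. For constant-depth circuits, a one-bit version holds unconditionally.

Under the same assumption, and again outside exceptional budgets, no other choice of masks restores the guarantee. On one four-letter source, every masked prediction objective has a near-optimal model that erases the prefix, although the prefix is efficiently decodable from the future.

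## 1 Introduction

A language model can predict the next token perfectly while its final hidden state omits facts that matter later. Hu et al. (2025) address this with the Belief State Transformer, which also predicts the token preceding each suffix. They prove that if all of its predictions are the true conditional probabilities, then its forward encoding is a belief state. From this they conclude that no other objective can draw more relevant information into the encoding.

The hypothesis is demanding, because backward conditionals can be intractable when forward ones are easy. At best, training finds the optimal model of a given size. Does that model still have a reason to keep a belief state?

Section 2 makes the question precise. Section 3 introduces a recall problem, in which a message appears, a long pause follows, and the message appears again. We follow its second appearance with a parity computation written in reverse. A constant-depth backward predictor then gains almost nothing from the message, and the best such models drop it (Theorem 1). Hu et al. use parity to explain the failure of forward-only training, and here it defeats their Prev head.

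Section 4 extends the failure to all polynomial-size circuits, assuming one-way functions and excluding a fixed polynomial number of size budgets (Theorem 2). Hardness of backward prediction is not enough for this. A head that predicts other tokens badly could still be rewarded for remembering the message. As the suffix grows, the message must pass from hidden to decodable without becoming useful in between. We arrange this with an encryption scheme whose ciphertexts can be overwritten without the key. Theorem 3 shows that the assumption cannot be weakened.

Section 5 uses the same tool to vary the text and the objective. Appending a footer to any binary text lets any polynomial-size next-token encoder serve as the forward encoder of a BST, at an explicit cost in loss (Theorem 4). A different encoding defeats every masking scheme (Theorem 5).

In sum, the guarantee for efficiently samplable sources can fail at arbitrarily large polynomial sizes exactly when one-way functions exist. All results concern population loss on constructed sources.

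## 2 The Bounded Belief State Transformer

### 2.1 Architecture and Objective

A *source* is a family of distributions on $\Sigma^T$, where $|\Sigma|\le4$ and $n\le T\le\mathrm{poly}(n)$. Logarithms are binary.

A BST $M$ consists of four Boolean circuits: encoders $\mathsf F,\mathsf B$ and heads Next and Prev. Write $\mathsf F_t=\mathsf F(x_{1:t})$. For each pair $0\le t<j\le T$, both heads receive
$$\big(t,\ j,\ \mathsf F_t,\ \mathsf B(x_{j+1:T})\big).$$
Next predicts $x_{t+1}$ and Prev predicts $x_j$. The *width* $W$ is the number of bits output by $\mathsf F$. The *size* is the total number of gates. Gates have fan-in two, except that constant-depth circuits use unbounded fan-in AND and OR gates together with NOT gates.

A head outputs a weight in $\{1,\dots,T^4\}$ for each letter, and the normalized weights form its prediction. Any distribution $q$ can be rounded to weights $\max(1,\lceil T^4q_\alpha\rceil)$. Letter $\alpha$ then has probability at least
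$$\frac{\max(q_\alpha,T^{-4})}{1+4T^{-4}}.\tag{1}$$
Thus rounding adds $O(T^{-4})$ to a log loss, and every log loss is $O(\log T)$.

Let $\ell^{\rm next}_{t,j}$ and $\ell^{\rm prev}_{t,j}$ be the expected log losses. The BST objective, normalized per prefix, is
$$L(M)=\frac1T\sum_{0\le t<j\le T}\big(\ell^{\rm next}_{t,j}+\ell^{\rm prev}_{t,j}\big).$$
We write $\mathrm{OPT}(s)$ for the least loss of a width-$W$ model of size at most $s$.

A statement about polynomial-size models means that, for each fixed polynomial bound, it holds for all large $n$ and all models within that bound. One-way functions are taken to be secure against nonuniform polynomial-size circuits. Negligible errors, written $\mathrm{negl}$, are therefore uniform over these models and over positions.

### 2.2 Belief State Deficiency

**Definition 1 (Deficiency).** The deficiency of an encoder at time $t$, and its average, are
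$$\delta_t=I(x_{1:t};x_{t+1:T}\mid\mathsf F_t),\qquad D=\frac1T\sum_{t=0}^{T-1}\delta_t .$$

The encoding $\mathsf F_t$ is a belief state exactly when $\delta_t=0$.

Let $L^\circ(\mathsf F)$ be the loss of unrestricted Bayes heads that see $\mathsf F_t$ and the whole suffix. Let $L^*$ be the loss when they also see the whole prefix. By the chain rule, the Bayes Prev losses at $t$ sum to $H(x_{t+1:T}\mid\mathsf F_t)$. This exceeds $H(x_{t+1:T}\mid x_{1:t})$ by $\delta_t$, so
$$D\le L^\circ(\mathsf F)-L^*\le L(M)-L^*.\tag{2}$$
This is Theorem 2 of Hu et al. in quantitative form. We study what happens when a model is close to $\mathrm{OPT}(s)$ rather than to $L^*$.

## 3 Testing the Guarantee with a Recall Problem

### 3.1 The Recall Problem

A *block* is a binary string $Z=m\,r\,\varphi(m,r)$. The message $m\in\{0,1\}^b$ and the coins $r$ are independent and uniform, and $\varphi$ is computable in polynomial time.

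Fix a polynomial width $W\ge|m|+|r|$. Let $T_0=b+2W+|Z|$, and let $\tau$ be the power of two in $[T_0,2T_0)$. Set
$$T=\tau^8,\qquad p=\tau^{-4},\qquad R=T-T_0.$$
Draw an independent uniform *distractor* $z\in\{0,1\}^W$. Using an independent coin, let $v=z$ with probability $p$ and $v=\#^W$ otherwise, where $\#$ is a blank. The *recall source* is
$$x=m\ \ z\ \ \#^R\ \ Z\ \ v .$$

Call $t$ *quiet* if $x_{t+1}$ is one of the $R$ central blanks. All but at most $\tau$ times are quiet. At a quiet time, the message carries $b$ bits of information about the future, while the distractor carries only $pW\le\tau^{-3}$.

We measure how much of the message a model keeps by
$$\mu=\frac1T\sum_{t\text{ quiet}}I(m;\mathsf F_t).$$
At a quiet time, both the prefix and the future determine $m$, so $\delta_t\ge H(m\mid\mathsf F_t)$. Therefore
$$D\ge b-\mu-\tau^{-6}.\tag{3}$$

### 3.2 How does an unbounded model succeed?

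**Lemma 1.** The next-token probabilities of a recall source are exactly computable in polynomial time. The width-$W$ encoder $\mathsf F^\circ$ that records the bits of $(m,r)$ seen so far satisfies $L^\circ(\mathsf F^\circ)-L^*=O(T^{-1/4})$.

The proof is in Appendix A.1. By (2), when size is unrestricted, every width-$W$ model within $T^{-3/4}$ of the optimum has $D=O(T^{-1/4})$. The encoding has enough room, and the objective makes the right use of it.

### 3.3 Why do constant-depth models fail?

A *blind predictor* is a backward encoder together with a Prev head that sees only $t$, $j$ and the backward encoding. If a blind predictor matches a model on the block, then that model would do better to store the distractor.

**Lemma 2.** For every blind predictor $P$ there is a width-$W$ BST $M_P$, consisting of one copy of $P$ and constant-depth circuits of size $\mathrm{poly}(T)$, with the following property. Suppose a width-$W$ BST $M$ satisfies
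$$\sum_{t\text{ quiet},\ j\text{ in }Z}\ell^{\rm prev}_{t,j}(P)\ \le\ 1+\sum_{t\text{ quiet},\ j\text{ in }Z}\ell^{\rm prev}_{t,j}(M).\tag{4}$$
Then
$$L(M)-L(M_P)\ge T^{-1/2}\mu(M)-O(T^{-3/4}).$$

*Proof.* The forward encoder of $M_P$ outputs $z$ at quiet times and zero at other times. Its backward encoder outputs the encoding of $P$, together with whatever parts of $m$ and $v$ appear in the suffix. We compare losses on four groups of pairs, before dividing by $T$. Rounding costs $O(T^{-2})$ in total.

1. *$j$ precedes $Z$.* The suffix contains $m$ and $v$, and both targets lie in $m\,z\,\#^R$. A target is determined by the suffix unless it is a bit of $z$ and $v$ is blank. In that case it is a fair coin independent of the prefix and suffix. So $M_P$ can make the Bayes prediction.

2. *$j$ is in $Zv$ and $t$ is not quiet.* There are at most $\tau^2$ such pairs. Uniform predictions cost $O(\tau^2)$.

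3. *$j$ is in $Z$ and $t$ is quiet.* Next predicts a blank and Prev uses $P$. By (4), the extra cost is at most $1$.

4. *$j$ is in $v$ and $t$ is quiet.* Next predicts a blank. Prev knows $z$, so it pays the binary entropy $h(p)$ on the last token and nothing on the rest of $v$.

In the fourth group, the chain rule shows that the Prev losses of $M$ at time $t$ sum to at least
$$H(v\mid\mathsf F_t)=h(p)+p\,H(z\mid\mathsf F_t).$$
Since $m$ and $z$ are independent, $I(m;\mathsf F_t)+I(z;\mathsf F_t)\le I(m,z;\mathsf F_t)\le W$. Hence $H(z\mid\mathsf F_t)\ge I(m;\mathsf F_t)$.

Adding the groups gives $L(M)-L(M_P)\ge p\mu-O(\tau^2/T)$. ∎

For the *parity block*, take $b=1$. Put $y_n=m$ and $y_0=0$, draw $y_1,\dots,y_{n-1}$ uniformly, and let $g_i=y_i\oplus y_{i-1}$. Set
$$Z=y_n\,y_{n-1}\cdots y_1\ \ g_n\cdots g_1 .$$

A backward reader meets $g_1,\dots,g_n$ and then their running parities. The message could help only at $g_n$, where using it requires computing a parity. After that, the reader reaches $m$ by local steps. This is a backward version of the teacher-forcing shortcut of Bachmann and Nagarajan (2024).

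**Theorem 1.** For the recall source with the parity block, there is an explicit BST $M_0$ of width $W$, constant depth and polynomial size with the following property. Every width-$W$ BST of any constant depth and polynomial size with $L(M)\le L(M_0)+T^{-3/4}$ has
$$\mu=O(T^{-1/4})\qquad\text{and}\qquad D\ge1-O(T^{-1/4}).$$

The proof is in Appendix A.2. The theorem needs no hardness assumption. It covers the minimizers in every class of constant-depth, polynomial-size models that contains $M_0$.

## 4 Analysis at Polynomial Size

Deeper circuits can compute parity. To handle them, we replace hardness of using the message by a simulation. Whatever a head can do with the true message, it will be able to do with an invented one.

### 4.1 Overwritable Encryption

**Lemma 3.** Suppose one-way functions exist. For every polynomial message length $\lambda$, there are polynomial-time algorithms $\mathrm{Enc},\mathrm{Dec},\mathrm{Over}$ with the following properties. The key $k$ and the encryption coins $\rho$ have $n$ bits each. A ciphertext begins with $\rho$ and has length $n+n^2+\lambda$. The algorithm $\mathrm{Over}$ is deterministic and does not receive the key.

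1. *Correctness.* $\mathrm{Dec}_k(\mathrm{Enc}_k(d))=d$.
2. *Secrecy.* For uniform $k$, $\mathrm{Enc}_k(d)$ is computationally indistinguishable from a distribution $U$ that does not depend on $d$.
3. *Overwriting.* For every fixed $k,d,d^*$, the distributions $\mathrm{Over}(\mathrm{Enc}_k(d),d^*)$ and $\mathrm{Enc}_k(d^*)$ are within $2^{-n}$ in total variation.

*Proof.* One-way functions give pseudorandom generators of any polynomial stretch (Håstad et al., 1999). Take generators $G=(G_0,G_1):\{0,1\}^n\to\{0,1\}^{2n}$ and $G':\{0,1\}^n\to\{0,1\}^\lambda$. Following Goldreich et al. (1986), label a binary tree by $k_\varnothing=k$ and $k_{w\beta}=G_\beta(k_w)$. Define
$$\mathrm{Enc}_k(d;\rho)=\big(\rho,\ \sigma_1,\dots,\sigma_n,\ d\oplus G'(k_\rho)\big),\qquad
\sigma_i=\begin{cases}k_{\rho_1\cdots\rho_{i-1}1}&\text{if }\rho_i=0,\\0^n&\text{if }\rho_i=1.\end{cases}$$
The ciphertext thus includes the right siblings along the path to leaf $\rho$. Correctness is immediate.

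For secrecy, fix $\rho$ and walk down its path. At each step, replace the two children of the current node by independent uniform strings. The current label is uniform and appears nowhere in the ciphertext, so the replacement is indistinguishable. Finally, replace $G'(k_\rho)$ by a uniform string. The resulting distribution does not depend on $d$.

For overwriting, suppose $\rho\ne1^n$ and write $\rho=w01^a$. Its successor is $\rho+1=w10^a$. The two paths have the same siblings through depth $|w|$, and the new entry at depth $|w|+1$ is $0^n$. The new leaf and all deeper right siblings can be computed from $k_{w1}=\sigma_{|w|+1}$.

So $\mathrm{Over}$ can compute $\mathrm{Enc}_k(d^*;\rho+1)$ from the ciphertext and $d^*$. If $\rho=1^n$, it returns the ciphertext unchanged. The third property follows because $\rho+1\bmod2^n$ is uniform. ∎

We will use the following consequence of indistinguishability. The pair consisting of a head's output and its target takes only polynomially many values, so every test on that pair has polynomial size. If the pair is computed efficiently from two indistinguishable distributions, its two laws have negligible total variation. Since losses are $O(\log T)$, the expected losses differ negligibly.

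**Lemma 4.** Let $(u,v,d)$ be strings of fixed polynomial lengths with any joint distribution. Using the scheme of Lemma 3 with an independent key and coins, let
$$x=u\ k\ c\ v,\qquad c=\mathrm{Enc}_k(d).$$
Fix $Q\subseteq\{0,\dots,|u|\}$. For every polynomial-size BST $M$ of width $W$, there is a blind predictor $P$ with
$$\sum_{t\in Q,\ j\text{ in }kc}\ell^{\rm prev}_{t,j}(P)\le\sum_{t\in Q,\ j\text{ in }kc}\ell^{\rm prev}_{t,j}(M)+\mathrm{negl}.$$
It uses one copy of the backward encoder and Prev head of $M$, plus $\mathrm{poly}(T,W)$ gates. This polynomial does not depend on $M$.

*Proof.* Draw an independent copy $(u^*,v^*,d^*)$ of $(u,v,d)$. Give the Prev head $\mathsf F(u^*_{1:t})$ in place of $\mathsf F_t$, and replace $v$ by $v^*$ in the suffix. There are two cases.

*The target is in $c$.* Make no further change. The original prediction and target are a function of $(u,v,c)$, and the new ones are the same function of $(u^*,v^*,c)$. By secrecy, both triples are indistinguishable from $(u,v,U)$ with $U$ independent. The losses differ negligibly.

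*The target is in $k$.* The suffix contains all of $c$. Replace it by $c^*=\mathrm{Over}(c,d^*)$ before applying $\mathsf B$. By overwriting, $(u^*,k,c^*,v^*)$ is within $2^{-n}$ of $(u,k,c,v)$ in total variation. The target is unchanged, so the losses again differ negligibly.

By averaging, some fixed value of $(u^*,v^*,d^*)$ gives the summed bound. Hard-wire this value and the table of encodings $\mathsf F(u^*_{1:t})$. ∎

The second case uses no hardness. A large model may recover the last few key bits by exhaustive search, but it does so equally well on the overwritten ciphertext. The overhead is additive, which lets us compare models at the same size budget.

### 4.2 Optimal Models Forget

Loss is bounded, so it cannot fall appreciably at every increase in size. This counting idea is used by Błasiok et al. (2024) and Cao and Vempala (2025).

Let $\Delta$ be at least the size of a model that predicts uniformly, and let $K$ bound that model's loss. Call a budget $s$ *exceptional* if $s<2\Delta$ or
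$$\mathrm{OPT}(s-\Delta)-\mathrm{OPT}(s+\Delta)>\varepsilon .$$
Summed over $s\ge2\Delta$, these nonnegative differences telescope to at most $2\Delta K$. Hence
$$\#\{\text{exceptional budgets}\}\le2\Delta(1+K/\varepsilon).\tag{5}$$
For the BST loss we may take $K=2(T+1)$.

**Theorem 2.** Suppose one-way functions exist, and let $W\ge3n$ be a polynomial. Consider the recall source with $m\in\{0,1\}^n$ and block
$$Z=m\ \ k\ \ \mathrm{Enc}_k(m).$$

1. Its next-token probabilities are exactly computable in polynomial time. Without a size limit, every width-$W$ BST within $T^{-3/4}$ of the optimum has $D=O(T^{-1/4})$.
2. There is a set of exceptional budgets, of cardinality at most a fixed polynomial in $n$, such that the following holds for every other polynomially bounded $s$. Every width-$W$ BST of size at most $s$ with $L(M)\le\mathrm{OPT}(s)+T^{-3/4}$ has
$$\mu=O(T^{-1/4})\qquad\text{and}\qquad D\ge n-O(T^{-1/4}).$$

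*Proof.* The string $Z$ is a block with $r=(k,\rho)$. Part 1 follows from Lemma 1 and (2).

For part 2, apply Lemma 4 with $u=m\,z\,\#^R\,m$, with $d=m$, and with $Q$ the set of quiet times. This gives a blind predictor for the key and ciphertext. Extend it to the second copy of $m$ by decrypting the suffix, which incurs only rounding loss. The resulting predictor $P$ satisfies (4) for large $n$.

The model $M_P$ of Lemma 2 has size at most $s+\Delta$, where $\Delta$ is a polynomial independent of $s$. Use this $\Delta$ and $\varepsilon=1/T$ in (5). If $s$ is not exceptional, then
$$L(M_P)\ge\mathrm{OPT}(s+\Delta)\ge\mathrm{OPT}(s)-\frac1T\ge L(M)-2T^{-3/4}.$$
Lemma 2 gives $T^{-1/2}\mu=O(T^{-3/4})$. The bound on $D$ follows from (3). ∎

The source stays fixed as $s$ ranges over larger polynomials. The exceptional budgets therefore form a vanishing fraction of $\{1,\dots,n^C\}$ for every sufficiently large constant $C$.

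The forgotten message also requires no decoding. A multi-token head asked to predict its second copy from $\mathsf F_t$ alone would save $n$ bits by having it. For bounded models, that simpler objective rewards information that the BST objective does not.

### 4.3 One-Way Functions Are Necessary

**Theorem 3.** Suppose one-way functions do not exist. Fix a polynomial-time samplable source and a polynomial-time encoder $\mathsf F^\circ$ of width $W$. There is a polynomial $s_0$ such that, for infinitely many $n$ and all $s\ge s_0(n)$, every width-$W$ BST with $L(M)\le\mathrm{OPT}(s)+\eta$ satisfies
$$D\le L^\circ(\mathsf F^\circ)-L^*+\eta+O(T^{-3}).$$

This is a standard application of distributional inversion (Impagliazzo and Luby, 1989). Appendix A.3 gives the details.

**Corollary.** One-way functions exist if and only if there are a polynomial-time samplable source and a polynomial width $W$ with both of these properties:

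- Some polynomial-time encoder of width $W$ has $L^\circ(\mathsf F^\circ)-L^*\to0$.
- For every polynomial $s_0$ and all large $n$, there is a budget $s\ge s_0(n)$ at which every loss minimizer has $D\ge1$.

*Proof.* If one-way functions exist, use Lemma 1 and Theorem 2 at the first nonexceptional budget above $s_0(n)$, which is polynomially bounded. If they do not exist, the first property and Theorem 3 contradict the second. ∎

## 5 Varying the Text and the Objective

Theorem 2 uses a distractor to force every optimum to forget. The next two theorems use no distractor and allow the encoding to be wider than the whole prefix. In exchange, they assert only that some near-optimal model has the stated encoder.

### 5.1 A Footer for Arbitrary Text

Let $u\in\{0,1\}^N$ have any distribution, with $N$ polynomial in $n$. Fix a polynomial-size next-token predictor for $u$, with an encoder $\mathsf E$ of polynomial width $W$ and total expected loss $\Lambda$. Append a footer to obtain
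$$x=u\ \ k\ \ \mathrm{Enc}_k(u),\qquad T=2N+n^2+2n .$$

**Theorem 4.** Suppose one-way functions exist. For every polynomially bounded $s$ outside a fixed polynomial number of budgets, there is a width-$W$ BST of size at most $s$ whose forward encoder equals $\mathsf E$ at all $t<N$ and whose loss is at most
$$\mathrm{OPT}(s)+\big(\Lambda-H(u)\big)+O\!\left(\frac{n\Lambda+n^2}{T}\right).$$
For the variant in which Next does not see the suffix, the term $n\Lambda$ can be omitted.

The proof is in Appendix A.4. The variant has the same two prediction tasks as the improved BST in Table 1 of Hu et al. When $N\gg n^2$, any polynomial-size ideal next-token encoder is nearly optimal for it, whatever that encoder omits about the later text.

### 5.2 No Masking Scheme Guarantees Belief States

A *masked objective* is any probability distribution over tasks $(t,S,i)$, where $S\cup\{i\}\subseteq\{t+1,\dots,T\}$ and $i\notin S$. A model consists of an encoder $\mathsf F$ and a head that predicts $x_i$ from $(t,S,i,\mathsf F_t,x_S)$. Its loss is the average log loss.

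This covers prefix–suffix prediction, marginal and joint multi-token prediction at any horizon, and prediction of the future in random order. In each case, the prefix reaches the head only through $\mathsf F_t$.

**Theorem 5.** Suppose one-way functions exist. There is a polynomial-time samplable source $x=m\,Y$ over four letters, where $m$ consists of $n$ uniform bits and is computable from $Y$ in polynomial time, with the following property.

Fix any masked objective, any polynomial width, and any constant $C$. For every polynomially bounded $s$ outside a fixed polynomial number of budgets, some model of size at most $s$ is within $T^{-C}$ of the optimum at that size and has $\mathsf F_n$ constant. In particular, $\delta_n=n$.

The proof is in Appendix A.5. For a Bayes predictor, the savings from knowing $m$ sum to $n$ bits along every ordering of $Y$. The proof shows that for a polynomial-size predictor, after a fixed additive overhead, the saving is negligible on every mask.

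## 6 Other related work

Ahn et al. (2025) obtain short-horizon belief states from joint multi-token prediction, and Teoh et al. (2025) obtain belief states from exact token and latent consistency. Gao et al. (2026) bound a sufficiency gap by the gap to the true predictor, as in (2). These guarantees assume accuracy relative to the true conditionals. Our results concern optimality within a bounded class.

Papadopoulos et al. (2024) relate the arrow of time in language models to computational irreversibility. Finzi et al. (2026) use one-way permutations to prove a loss gap between factorization orders, and Kim et al. (2025) exhibit hard masked prediction tasks. Those results concern achievable loss and do not determine what an optimal encoder keeps. Cai and Shi (2026) identify a statistical blindness of mask schedules that leave many tokens visible. The obstruction in Theorem 5 is computational and applies to every schedule.

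Theorem 5 can also be read as a failure of the chain rule for usable information, in the spirit of Xu et al. (2020). Krenn et al. (2016) refute a different chain rule, for conditional HILL entropy. Releasing tree siblings to delegate a range of pseudorandom values is a known technique (Boneh and Waters, 2013; Kiayias et al., 2013), and advancing such a key is familiar from forward security (Canetti et al., 2003). We use these tools to simulate a prediction head with additive overhead.

## 7 Conclusion

If one-way functions exist, optimizing the BST loss at polynomial size can eliminate an approximate belief state that is short, easy to compute and needed to predict the future. For constant-depth circuits this happens unconditionally.

Our sources are designed for the purpose, and our measure of size is Boolean circuit size. We make no claim about gradient descent or natural text. Theorem 5 also leaves out objectives with other targets, such as next-latent or contrastive prediction. Whether one of these guarantees belief states from bounded optimality alone remains open.

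## A Proofs of Theoretical Results

### A.1 Proof of Lemma 1

Read from left to right, every token except the first token of $v$ is either a fair coin or a polynomial-time function of the past. That remaining token equals $z_1$ with probability $p$ and is blank otherwise. This proves the first claim.

We next show that $\mathsf F^\circ$ has $\delta_t\le H(v)$ at every $t$. This is immediate if the future lies within $v$. Otherwise, let $z_{\le i}$ be the part of $z$ already seen. The prefix is a function of $(\mathsf F^\circ_t,z_{\le i})$, and the future is a function of $(m,r,z_{>i},v)$. The encoding is a function of $(m,r)$, which is independent of $(z,v)$. Therefore
$$\delta_t\le I(z_{\le i};z_{>i},v)=I(z_{\le i};v\mid z_{>i})\le H(v)=h(p)+pW=O(\tau^{-3}).$$

The excess Bayes Prev losses at $t$ sum to $\delta_t$. The excess Bayes Next loss at $(t,j)$ is
$$I(x_{t+1};x_{1:t}\mid\mathsf F^\circ_t,x_{j+1:T})\le\delta_t,$$
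and it is zero when $t$ is quiet. There are at most $\tau$ other times, each with at most $T$ suffixes. Hence
$$L^\circ(\mathsf F^\circ)-L^*\le(1+\tau)H(v)=O(\tau^{-2}).\qquad∎$$

### A.2 Proof of Theorem 1

We use the following bound of Håstad (1987). For every fixed depth there is $\gamma>0$ such that, for large $n$, a circuit of that depth and size at most $2^{n^\gamma}$ agrees with $n$-bit parity on at most a $\frac12+2^{-n^\gamma}$ fraction of inputs.

Let $P$ predict a fair coin for each $g_i$ and predict $y_{i-1}\oplus g_i$ for each $y_i$. This predictor is blind and has constant depth. Set $M_0=M_P$. We verify (4) for every constant-depth, polynomial-size $M$. Fix a quiet $t$.

- At each $y_i$, the predictor $P$ has only rounding loss.
- The vector $(m,g_1,\dots,g_{n-1})$ is uniform and independent of $(z,v)$. For $i<n$, the bit $g_i$ is thus independent of the prefix and its suffix, so $M$ has loss at least $1$.
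- The remaining target is $g_n=m\oplus g_1\oplus\dots\oplus g_{n-1}$.

For this last target, let $O$ be the output of the Prev head of $M$. For fixed $(z,v)$, it is computed from $(m,g_1,\dots,g_{n-1})$ in constant depth and polynomial size. It has $O(\log n)$ bits, so the best guess of $g_n$ from $O$ is computed by a polynomial-size DNF.

Håstad's bound makes the advantage of that guess negligible. This advantage equals the total variation between $(O,g_n)$ and $O$ paired with an independent fair bit. The loss of $M$ is therefore at least $1-\mathrm{negl}$.

The errors summed over all pairs are $o(1)$, so (4) holds. Lemma 2 and the assumed loss bound give $\mu=O(T^{-1/4})$. Inequality (3) finishes the proof. ∎

### A.3 Proof of Theorem 3

We use the theorem of Impagliazzo and Luby (1989) in its nonuniform form. Suppose one-way functions do not exist. Then, for every polynomial-time family $f_n$ with inputs of polynomial length and every inverse polynomial $\epsilon(n)$, there are polynomial-size randomized circuits $J_n$ with the following property. For infinitely many $n$ and uniform $\omega$, the pairs
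$$(\omega,f_n(\omega))\quad\text{and}\quad(J_n(f_n(\omega)),f_n(\omega))$$
are within $\epsilon(n)$ in total variation.

Let $\omega$ consist of the sampler's coins and two $\lceil\log(T+1)\rceil$-bit integers $t,j$. Define
$$f_n(\omega)=(t,j,\mathsf F^\circ_t,x_{j+1:T})$$
when $0\le t<j\le T$, and $f_n(\omega)=(t,j)$ otherwise. Each valid pair has probability at least $1/(4T^2)$. Take $\epsilon=T^{-10}/4$, and consider an $n$ at which the inverter succeeds.

Fix a valid pair and one of its two targets. Let $\pi$ be the conditional law of the target given $f_n(\omega)$. Running the sampler on the coins returned by $J_n$ gives a token whose law has expected distance at most $T^{-8}$ from $\pi$. Let $q$ be the empirical law of $T^{16}$ independent runs. Since $|\Sigma|\le4$, we have $\mathbb E\,\mathrm{TV}(\pi,q)\le2T^{-8}$.

Round $q$, and put $a_\alpha=\max(q_\alpha,T^{-4})$. By (1), the excess loss in nats is at most
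$$\sum_\alpha\pi_\alpha\ln\frac{\pi_\alpha}{a_\alpha}+4T^{-4}
\le\sum_\alpha\frac{(\pi_\alpha-a_\alpha)_+}{a_\alpha}+4T^{-4}
\le T^4\,\mathrm{TV}(\pi,q)+4T^{-4}.$$
Its expectation is $O(T^{-4})$.

Use these heads with $\mathsf F^\circ$ and the identity backward encoder, and fix their coins by averaging. The resulting model has polynomial size $s_0(n)$ and loss at most $L^\circ(\mathsf F^\circ)+O(T^{-3})$. This bounds $\mathrm{OPT}(s)$ for all $s\ge s_0(n)$. Now apply (2). ∎

### A.4 Proof of Theorem 4

Let $M$ be any polynomial-size BST of width $W$, and write $c=\mathrm{Enc}_k(u)$. Let $\Lambda_t$ be the loss of the given next-token predictor at time $t$, and let $H_t=H(u_{t+1}\mid u_{1:t})\le\Lambda_t$.

We build a model $M'$ whose forward encoder is $\mathsf E$ for $t<N$ and that of $M$ otherwise. Apply Lemma 4 with $v$ empty, $d=u$ and $Q=\{0,\dots,N-1\}$. Use the resulting backward encoder, and have it also output the decrypted text whenever the suffix contains all of $k$. For $j$ in $c$, it applies $\mathsf B$ to the unchanged suffix. There are four groups of pairs.

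1. *$j\le N$.* Both targets are read from the decrypted text, with only rounding loss.
2. *$t\ge N$ and $j$ is in $c$.* Use the heads of $M$. The losses are unchanged.
3. *$t\ge N$ and $j$ is in $k$.* Predict uniformly, at total cost $O(n^2)$.
4. *$t<N<j$.* Prev uses the blind predictor, at negligible extra cost. Next uses the given next-token predictor.

It remains to compare the Next losses in the fourth group. If $j$ is in $c$, secrecy lets us replace $c$ by a string independent of $u$. So $M$ has loss at least $H_t-\mathrm{negl}$. There are fewer than $T$ such $j$, and their total extra cost is at most $T(\Lambda-H(u))+\mathrm{negl}$. The $n$ positions $j$ in $k$ cost at most $n\Lambda$ in total. Therefore
$$L(M')\le L(M)+(\Lambda-H(u))+O\big((n\Lambda+n^2)/T\big).$$

In the variant where Next does not see the suffix, use the given next-token predictor for all $t<N$ and the Next head of $M$ otherwise. For $t<N$, every Next loss of $M$ is at least $H_t$, so the term $n\Lambda$ does not arise.

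With multiplexed inputs, $M'$ uses each circuit of $M$ once. Its overhead is a polynomial $\Delta$ independent of $M$. Take $M$ optimal at size $s-\Delta$, and apply (5) with $\varepsilon=1/T$. ∎

### A.5 Proof of Theorem 5

The alphabet is $\{0,1\}^2$, and a message bit $m_a$ is written as $(m_a,0)$. Let $c=\mathrm{Enc}_k(m)$. Independently for each $a\in\{1,\dots,n\}$, draw bits $\kappa_{a,1},\dots,\kappa_{a,2|c|}$ uniformly subject to their parity being $k_a$. The future is the array
$$Y_{a,e}=\big(c_{\lceil e/2\rceil},\ \kappa_{a,e}\big),$$
written row by row. It reveals $k$ and $c$, and hence $m$, in polynomial time.

Given any polynomial-size model, draw an independent uniform $m^*$. For a task $(n,S,i)$, supply $\mathsf F(m^*)$ to the head in place of $\mathsf F(m)$. There are two cases, distinguished by $S$ and $i$ alone.

*The set $S\cup\{i\}$ contains no complete row.* Leave $Y_S$ unchanged. The bits $\kappa$ in $S\cup\{i\}$ are independent fair coins, independent of $(m,k,c)$. By secrecy, $(m,c)$ and $(m^*,c)$ are indistinguishable. The loss changes negligibly.

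*The set $S\cup\{i\}$ contains a complete row.* Then $S$ misses at most one entry of that row. Each bit of $c$ occurs twice in the row, so $Y_S$ reveals $c$. Compute $c^*=\mathrm{Over}(c,m^*)$, and let $Y^*$ be the array built from $c^*$ and the same bits $\kappa$. By overwriting, $(m^*,Y^*)$ is within $2^{-n}$ of $(m,Y)$ in total variation.

From $Y_S$ and $m^*$ we can compute both $Y^*_S$ and the shift $Y_i\oplus Y_i^*$. Run the head on $Y^*_S$ and relabel its prediction by this shift. Its loss on $Y_i$ equals the original head's loss on $Y^*_i$. The expected loss again changes negligibly.

Leave all tasks with $t\ne n$ unchanged. Average over the objective, fix a value of $m^*$ that does no worse than average, and hard-wire $\mathsf F(m^*)$ into the head. The encoder can now output a constant at $t=n$.

The new model has negligible extra loss and a fixed polynomial overhead $\Delta$. Start from an optimal model of size $s-\Delta$, and apply (5) with $K=2$ and $\varepsilon=T^{-C}/2$. Finally, $\delta_n=I(m;Y)=n$. ∎
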